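\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress,square,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Number of Perturbed Leaders Needed\\ to Simulate Tsallis Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many perturbed maximizations it takes to draw one arm from the Tsallis entropy policy on $K$ arms. Kim and Tewari proved that one is not enough. For every index $\alpha<1$, we show that an exact sampler with a fixed budget needs $(1-o(1))K$ of them, even if its perturbations are correlated and chosen adaptively. This is asymptotically the cost of reading every score. If the sampler may stop at a random time, the optimal expected number is $\tilde\Theta(K^{(1-\alpha)/(2-\alpha)})$ for $0\le\alpha<1$. This is $\tilde\Theta(K^{1/3})$ for Tsallis-INF and $\tilde\Theta(\sqrt K)$ for the log-barrier. With total variation error $\epsilon$ and sufficiently many arms, the two costs are $\Theta(1/\epsilon^2)$ and $\Theta(1/\epsilon)$. Our samplers rest on an analogue of the Gumbel lemma for Tsallis entropy, which combines Fr\'echet perturbations with the ballot theorem and holds for every $K$.
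\end{abstract}

\section{Introduction}

The algorithms of \citet{hannan} and \citet{kalai} choose an action by adding noise to a vector of scores and solving one maximization problem. This scheme, Follow The Perturbed Leader (FTPL), touches the scores only through an optimization oracle. Follow The Regularized Leader (FTRL) instead solves a convex program over distributions. Both smooth the same potential \citep{abernethy14}, and sometimes they coincide. By the Gumbel lemma, one perturbed maximization produces an exact sample from FTRL with Shannon entropy.

For adversarial bandits the regularizer of most interest is Tsallis entropy. It attains the minimax regret \citep{audibert,abernethy15}, and with index $\alpha=1/2$ it gives the Tsallis-INF algorithm \citep{zimmert}. \citet[Theorem 8]{kim} proved that no perturbation reproduces its choice probabilities when $\alpha\in(0,1)$ and there are at least four arms. \citet{hofbauer} had obtained the same conclusion for the log-barrier. \citet{jain} recently proved an analogous obstruction, with a constant error bound, for the sparse rules with $1<\alpha\le 2$.

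Two kinds of positive results are known. Fr\'echet-type perturbations match the regret rate of Tsallis entropy, although they give different choice probabilities \citep{honda,lee24,lee25}. The choice probabilities themselves can be recovered if the joint law of the noise is selected after seeing all the scores \citep{feng,li}, which gives up oracle access. The impossibility results above all concern a single perturbed maximization. They leave open whether two would be enough for every $K$.

In this paper we determine how far the barrier of \citet{kim} extends. First, we construct samplers. We show that the Tsallis policy is exactly the law of a simple order statistic of infinitely many Fr\'echet perturbations. By stopping this construction early and correcting the error, we obtain an exact sampler that makes $\tilde\cO(K^{\kappa})$ maximizations on average, where
\begin{equation}\label{eq:kappa}
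\kappa=\min\Big\{\frac{1-\alpha}{2-\alpha},\ \frac12\Big\}.
\end{equation}

Second, we prove two barriers for every $\alpha<1$. (A) Every exact sampler needs $\Omega(K^\kappa)$ maximizations on average, so the exponent \eqref{eq:kappa} is optimal. (B) An exact sampler with a fixed budget needs $(1-o(1))K$ maximizations, whereas $K$ always suffice. Both allow arbitrary adaptive perturbations. The first follows from a change of measure. The second uses a branch point that the Tsallis probabilities have when the number of competing arms is treated as a complex variable.

Our question is different from that of \citet{hazan}, who bound the oracle-aided running time needed for small regret. In technique it is closer to the study of Bernoulli factories \citep{keane,nacu}. In particular, the first barrier parallels the lower bound of \citet{huber} for linear factories.

\section{Problem Setup}

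There are $K\ge2$ arms with scores $\bG\in\mathbb R^K$. In a bandit algorithm these are the estimated cumulative rewards. FTRL with Tsallis entropy of index $\alpha$ draws an arm from
\[
\bC(\bG)=\arg\max_{w\in\Delta_{K-1}}\ \langle w,\bG\rangle-\eta\,\frac{1-\sum_i w_i^\alpha}{\alpha(1-\alpha)} .
\]
As usual, $\alpha=1$ stands for Shannon entropy and $\alpha=0$ for the log-barrier $-\sum_i\log w_i$. Changing $\eta$ only rescales the scores, so for $\alpha\ne1$ we take $\eta=|1-\alpha|$. Except in Section~\ref{sec:sparse} we assume $\alpha<1$ and write $a=1-\alpha$ and $c=1/a$. Then
\begin{equation}\label{eq:choice}
C_i(\bG)=(\lambda-G_i)^{-c},\qquad\text{where }\lambda>\max_iG_i\text{ solves }\sum_i(\lambda-G_i)^{-c}=1 .
\end{equation}

\begin{definition}[Calls and samplers]
A \emph{call} submits a perturbation $\mathbf z\in[-\infty,\infty)^K$ with at least one finite entry. It returns the smallest index $I$ that maximizes $G_i+z_i$, together with the score $G_I$. A \emph{sampler} is a randomized algorithm that accesses $\bG$ only through calls and almost surely outputs an arm. It is \emph{$\epsilon$-accurate} if, for every $\bG$, the law of its output is within total variation distance $\epsilon$ of $\bC(\bG)$. It is \emph{exact} if $\epsilon=0$.
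\end{definition}

Each perturbation may depend on all earlier answers, and computation other than calls is free. FTPL is the sampler that makes one call and outputs the returned arm.

We measure cost in two ways. Let $B_\epsilon(K)$ be the least $m$ such that some $\epsilon$-accurate sampler never makes more than $m$ calls. Let $Q_\epsilon(K)$ be the infimum, over $\epsilon$-accurate samplers, of $\sup_{\bG}\E[\text{number of calls}]$. A call with one finite entry reads one score, so $Q_\epsilon(K)\le B_\epsilon(K)\le K$. Table~\ref{tab} summarizes our results for exact samplers.

\begin{table}[ht]
\caption{Number of calls needed for an exact sample. The row for Shannon entropy is the Gumbel lemma. Constants may depend on $\alpha$, and $\tilde\Theta$ hides a factor of at most $\log^2K$.}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Index & Fixed budget $B_0(K)$ & Expected number $Q_0(K)$\\
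\midrule
$\alpha>1$ (sparse rules) & $\Theta(K)$ & $\Theta(K)$\\
$\alpha=1$ (Shannon entropy) & $1$ & $1$\\
$0<\alpha<1$ & $(1-o(1))K$ & $\tilde\Theta(K^{(1-\alpha)/(2-\alpha)})$\\
$\alpha\le0$ (including the log-barrier) & $(1-o(1))K$ & $\tilde\Theta(\sqrt K)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Sampling by Repeated Perturbation}\label{sec:upper}

In this section we give an exact representation of the Tsallis policy and derive three samplers from it. All implied constants in this section are absolute. Since $\bC$ is invariant under a common shift of the scores, we normalize $\max_iG_i=0$. For $\ell>0$ define
\[
S(\ell)=\sum_i(\ell-G_i)^{-c},\qquad w_i(\ell)=\frac{(\ell-G_i)^{-c-1}}{\sum_j(\ell-G_j)^{-c-1}} .
\]
The function $S$ decreases continuously from $\infty$ to $0$, and $S(\lambda)=1$.

\subsection{A Gumbel Lemma for Tsallis Entropy}

As in A$^*$ sampling \citep{maddison}, we regard a perturbation as the top point of a Poisson process. A \emph{copy} assigns to each arm $i$, independently, the perturbations $\Gamma_{i1}^{-a}>\Gamma_{i2}^{-a}>\cdots$, where the $\Gamma_{ik}$ are the arrival times of a unit-rate Poisson process. The largest of them is Fr\'echet with shape $c$. Each perturbation is a \emph{point}, and its \emph{level} is $G_i+\Gamma_{ik}^{-a}$.

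Take independent copies numbered $1,2,\dots$, and let $L_{n,1}>L_{n,2}>\cdots$ be the highest levels in the union of the first $n$ copies. The top $n$ points can be listed with $n$ calls. In each call we submit, for every arm, its largest perturbation that has not been listed yet. Define
\[
\Lambda_n=\max_{j\le n}L_{j,j},\qquad \Lambda=\sup_{j\ge1}L_{j,j}.
\]
Since $\Lambda_n\ge L_{n,n}$, we have $\Lambda_n=L_{n,R_n}$ for some rank $R_n\in[n]$. Let $A_n$ be the arm that owns this point.

\begin{lemma}[Uniform rank, Proof in Appendix \ref{app:rank}]\label{lem:rank}
The rank $R_n$ is determined by the copy numbers of the top $n$ points. It is uniform on $[n]$ and independent of the family $(L_{j,r})_{j\ge n,\,r\ge1}$. Moreover, for $1\le r\le n$,
\begin{equation}\label{eq:tail}
\P\Big(\sup_{j>n}L_{j,j}>L_{n,r}\Big)\le2\exp\Big(-\frac{(n-r)^2}{8n}\Big).
\end{equation}
\end{lemma}

The uniformity of $R_n$ is a form of the classical ballot theorem \citep{daniels,takacs}. It lets the construction select the right level without knowing the normalizer $\lambda$.

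\begin{theorem}[Exact representation, Proof in Appendix \ref{app:rep}]\label{thm:rep}
The variable $S(\Lambda)$ is uniform on $(0,1)$, and $\E[w_i(\Lambda)]=C_i(\bG)$. Almost surely $\Lambda$ is the level of a point, and the arm $A$ that owns this point has law $\bC(\bG)$. The law of $A_n$ is within total variation distance $1/(2\sqrt n)$ of $\bC(\bG)$.
\end{theorem}

The arm $A_1$ is the choice of FTPL with Fr\'echet noise. The sequence $A_1,A_2,\dots$ therefore starts at that algorithm and is eventually equal to an exact sample from the Tsallis policy.

\subsection{Approximate Sampling}

By \eqref{eq:tail}, a point whose rank is well below $n$ is unlikely to be overtaken. This suggests stopping as soon as $n-R_n$ is somewhat larger than $\sqrt n$, as in Alg.\ref{alg}-(i).

\begin{theorem}[Approximate samplers, Proof in Appendix \ref{app:approx}]\label{thm:approx}
For all $\alpha<1$, $K\ge2$ and $0<\epsilon\le1$,
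\[
B_\epsilon(K)\le\lceil1/(4\epsilon^2)\rceil,\qquad Q_\epsilon(K)=\cO(1/\epsilon).
\]
The samplers use only the returned indices and ignore the returned scores.
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{(i) Approximate sampler}, with parameter $M$ a power of two\;
\For{$n=1,2,4,\dots,M$}{
List the top $n$ points of the first $n$ copies.\;
If $n-R_n\ge\sqrt{8n\log(M/n)}$, output $A_n$ and stop.\;}
\BlankLine
\textbf{(ii) Exact sampler}, with $n_1=\lceil256\log K\rceil$ and $h_n=\lceil7\sqrt{n\log K}\rceil$\;
Draw the function $J$ in \eqref{eq:race} and determine it using Lemma \ref{lem:race}.\;
\For{$n=n_1,2n_1,4n_1,\dots$ up to the first term that is at least $K$}{
List the top $n$ points of the first $n$ copies and set $\Lambda_n^+=\max\{\Lambda_n,L_{n,n-h_n}\}$.\;
If $J(\Lambda_n)=J(\Lambda_n^+)$, propose this arm and leave the loop.\;}
If an arm $i$ with $(1-G_i)^{-c}\ge K^{-2}$ was proposed, accept it with probability $K/(K+1)$.\;
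If an arm was accepted, output it. Otherwise read all scores and output $i$ with probability proportional to $C_i(\bG)-q_i(\bG)$, where $q_i(\bG)$ is the probability that the steps above accept $i$.\;
\caption{Sampling the Tsallis policy by repeated perturbation}
\label{alg}
\end{algorithm}

\subsection{Exact Sampling}

After $n$ copies, the identity of the winning point is still in doubt with probability about $n^{-1/2}$. Waiting for it up to $n=K$ costs about $\sqrt K$ calls on average. To do better, we use the fact that the competing points have nearly the same level, and we attach arms to levels so that nearby levels usually get the same arm. Draw independent standard exponentials $E_1,\dots,E_K$ and run the usual exponential race,
\begin{equation}\label{eq:race}
J(\ell)=\arg\min_i\ E_i\,(\ell-G_i)^{c+1},\qquad \ell>0,
\end{equation}
with ties broken by the smallest index.

\begin{lemma}[Stability of the race, Proof in Appendix \ref{app:race}]\label{lem:race}
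The arm $J(\ell)$ has law $w(\ell)$, and each set $J^{-1}(i)$ is an interval. The function $J$, the scores of the arms in its range, and the maximum score can be found with at most $1+\log K$ calls on average. For $0<\ell<\ell'$,
\begin{equation}\label{eq:stable}
\P\big(J(\ell)\ne J(\ell')\big)\le(1+a)\,K^{a/(1+a)}\log\frac{S(\ell)}{S(\ell')} .
\end{equation}
\end{lemma}

By Theorem~\ref{thm:rep}, $J(\Lambda)$ is an exact sample. Alg.\ref{alg}-(ii) stops once $J$ is constant on a confidence interval for $\Lambda$. Its last line is rarely reached and removes the bias caused by incorrect intervals.

\begin{theorem}[Exact sampler, Proof in Appendix \ref{app:exact}]\label{thm:exact}
For every $\alpha<1$, Alg.\ref{alg}-(ii) is exact and makes $\cO(\sqrt{K\log K})$ calls on average. If $0\le\alpha<1$, the average is also $\cO(K^{(1-\alpha)/(2-\alpha)}\log^2K)$.
\end{theorem}

The theorem counts calls only. We make no claim about the time needed to evaluate $q_i(\bG)$ once $\bG$ has been read.

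\section{Barriers}

In this section we show that the samplers above are essentially optimal. We first reduce calls to a weaker kind of query, and then give three lower bounds for such queries.

\subsection{Calls as Probes}

Suppose that the score of each arm $i\le N$ takes one of two known values, the higher if $x_i=1$ and the lower if $x_i=0$, and that all other scores are known. A \emph{probe} reveals one bit $x_i$.

\begin{lemma}[Proof in Appendix \ref{app:probe}]\label{lem:probe}
On such instances every call can be answered by probing new bits, in such a way that no probe follows the first one that returns $1$.
\end{lemma}

For $\alpha<1$ we use one family of instances, with $N=K-1$ and a parameter $D>0$:
\begin{equation}\label{eq:instance}
G_K=0,\qquad G_i=-D\ \text{ if }x_i=1,\qquad G_i=-D'\ \text{ if }x_i=0 .
\end{equation}
Let $n=\sum_ix_i$. By \eqref{eq:choice}, as $D'\to\infty$ the probability $C_K(\bG)$ tends to the unique solution $u=u(n)\in(0,1]$ of
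\begin{equation}\label{eq:u}
n=D^c\,(1-u)\,(1+u^{-a}/D)^c .
\end{equation}
We fix $D'>D$ so large that $|C_K(\bG)-u(n)|\le e^{-K}$ for every $x$.

\subsection{Barrier Against Few Calls: Change of Measure}

When $D^c$ is of order $K$, the function $u(n)$ is close to $(1-n/D^c)_+$. Its corner is rounded only over a relative width of $K^{-a/(1+a)}$. A sampler has to reproduce this corner, although each call carries little information about $n$.

\begin{theorem}[Proof in Appendix \ref{app:lower}]\label{thm:lower}
For every $\alpha<1$ there is a constant $\gamma_\alpha>0$ such that, for all $K\ge2$ and $0\le\epsilon\le1/4$,
\[
Q_\epsilon(K)\ge\gamma_\alpha\min\{\epsilon^{-1},K^{\kappa}\},\qquad B_\epsilon(K)\ge\gamma_\alpha\min\{\epsilon^{-2},K^{2\kappa}\}.
\]
\end{theorem}

Together with Theorems~\ref{thm:approx} and~\ref{thm:exact}, this determines the expected cost at every accuracy.

\begin{corollary}
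Fix $\alpha<1$. If $K^{-\kappa}\le\epsilon\le1/4$, then $Q_\epsilon(K)=\Theta(1/\epsilon)$ and $B_\epsilon(K)=\Theta(1/\epsilon^2)$. If $0\le\epsilon\le\min\{K^{-\kappa},1/4\}$, then $Q_\epsilon(K)=\tilde\Theta(K^\kappa)$.
\end{corollary}

\subsection{Barrier Against a Fixed Budget: Analytic Continuation}

For exact samplers the bound on the fixed budget can be made asymptotically sharp.

\begin{theorem}[Proof in Appendix \ref{app:budget}]\label{thm:budget}
For every $\alpha<1$, $B_0(K)=(1-o(1))K$ as $K\to\infty$.
\end{theorem}

The proof starts with symmetrization, as in the polynomial method \citep{minsky}. If a constant fraction of the budget $K$ is saved, then the probability of choosing arm $K$ is, up to an exponentially small error, a polynomial in $n$ that grows slowly off the real axis. Exactness forces this polynomial to invert the right side of \eqref{eq:u} approximately on a complex domain. That is impossible, because the right side has a critical point there.

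\subsection{Barrier for Sparse Rules}\label{sec:sparse}

For $\alpha>1$ the choice probabilities are $C_i(\bG)=(G_i-\lambda)_+^{r}$, where $r=1/(\alpha-1)$ and $\lambda$ makes them sum to one. An exact sampler must now be certain that its output has positive probability, and random stopping saves at most a constant factor.

\begin{theorem}[Proof in Appendix \ref{app:sparse}]\label{thm:sparse}
For every $\alpha>1$, $Q_0(K)=\Theta(K)$.
\end{theorem}

\section{Conclusion}

We determined, up to logarithmic factors, how many perturbed maximizations an exact Tsallis sample requires for every real index. For Tsallis-INF, the impossibility theorem of \citet{kim} extends from one maximization to $K-o(K)$ under a fixed budget. In expectation it extends to order $K^{1/3}$, and no further apart from logarithms. Like that theorem, our bounds concern samplers that see the scores only through the oracle. They do not restrict an implementation that stores the scores, and they are not regret lower bounds. It remains open whether the logarithmic factors in Theorem~\ref{thm:exact} can be removed.

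\newpage
\appendix

\section{Proofs}

We use the following standard consequences of the superposition, mapping and marking theorems for Poisson processes. In one copy, the expected number of points of arm $i$ above level $\ell>0$ is $(\ell-G_i)^{-c}$. There are infinitely many points of positive level, so no other point is ever listed, and we discard the others. The map $S$ sends the levels of each copy to a unit-rate Poisson process on $(0,\infty)$. Hence the number $\Pi_n(s)$ of points of the first $n$ copies with $S(\text{level})\le s$ is Poisson with mean $ns$, and $nS(L_{n,r})$ has the $\mathrm{Gamma}(r,1)$ law. Given all levels and copy numbers, the arms of the points are independent, and a point at level $\ell$ belongs to arm $i$ with probability $w_i(\ell)$.

\subsection{Proof of Lemma \ref{lem:rank}}\label{app:rank}
\begin{proof}
Condition on the levels $(L_{n,r})_{r\ge1}$ and on all copies after the $n$-th. This determines $L_{j,r}$ for all $j\ge n$, while the copy numbers of the points at levels $L_{n,r}$ remain independent and uniform on $[n]$.

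Fix $r\le n$, and let $X_j$ count the points among the top $r$ whose copy number is at most $j$. Then $L_{j,j}\ge L_{n,r}$ exactly when $X_j\ge j$, so
\[
R_n\le r\iff X_j\ge j\ \text{ for some }j\le n .
\]
In particular, the copy numbers of the top $n$ points determine $R_n$.

As $j$ decreases from $n$ to $1$, the ratio $X_j/j$ is a martingale started at $r/n$. Stop it the first time that $X_j\ge j$, or else at $j=1$. In the first case $X_j=j$, because $X_n\le n$ and, for $j<n$, $X_j\le X_{j+1}\le j$. In the second case $X_1=0$. Optional stopping shows that the conditional probability of $\{R_n\le r\}$ is $r/n$. This proves uniformity and independence.

For \eqref{eq:tail}, put $d=(n-r)/(2n)$ and $s=1-d$. On the event in \eqref{eq:tail}, either $\Pi_n(s)<r$, or $\Pi_j(s)\ge j$ for some $j>n$. Since $r=ns-nd$, the Poisson lower tail bound gives $\P(\Pi_n(s)<r)\le e^{-nd^2/2}$. The process $s^{-\Pi_j(s)}e^{-jd}$ is a positive martingale in $j$ with mean one. If $\Pi_j(s)\ge j$ and $j>n$, its value is at least $e^{j(-\log(1-d)-d)}\ge e^{nd^2/2}$. By the maximal inequality, the second event also has probability at most $e^{-nd^2/2}$.
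\end{proof}

\subsection{Proof of Theorem \ref{thm:rep}}\label{app:rep}
\begin{proof}
By Lemma~\ref{lem:rank}, the density of $S(\Lambda_n)=S(L_{n,R_n})$ at $s>0$ is
\[
\frac1n\sum_{r=1}^n n\,e^{-ns}\frac{(ns)^{r-1}}{(r-1)!}\le1 .
\]
Its total variation distance from the uniform law on $(0,1)$ therefore equals
\begin{equation}\label{eq:tv}
\P\big(S(\Lambda_n)>1\big)=\P\big(R_n>\Pi_n(1)\big)=\frac{\E(n-\Pi_n(1))_+}{n}=\frac{\E|n-\Pi_n(1)|}{2n}\le\frac1{2\sqrt n}.
\end{equation}
Since $\Lambda_n$ increases to $\Lambda$, it follows that $\Lambda$ is finite and $S(\Lambda)$ is uniform on $(0,1)$. In particular $\Lambda>\lambda$ almost surely. On the other hand, $S(L_{j,j})\to1$ almost surely, by Gamma tail bounds and the Borel--Cantelli lemma. Thus $L_{j,j}\to\lambda$, and the supremum $\Lambda$ is attained.

The selected points depend only on levels and copy numbers. Hence $\P(A_n=i)=\E[w_i(\Lambda_n)]$, and
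\[
\P(A=i)=\E[w_i(\Lambda)]=\int_\lambda^\infty w_i(\ell)\,|S'(\ell)|\,d\ell=\int_\lambda^\infty c\,(\ell-G_i)^{-c-1}d\ell=C_i(\bG).
\]
The last claim of the theorem now follows from \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}
\begin{proof}
The sampler draws the perturbations itself, so it knows the copy number of every listed point. By Lemma~\ref{lem:rank}, it obtains $R_n$ and $A_n$ from the indices returned by $n$ calls. Outputting $A_m$ with $m=\lceil1/(4\epsilon^2)\rceil$ proves the bound on $B_\epsilon(K)$, by Theorem~\ref{thm:rep}.

Consider Alg.\ref{alg}-(i) and write $t_n=\sqrt{8n\log(M/n)}$. The algorithm always stops, since $t_M=0$. If it stops at stage $n$ with an output other than $A$, then $n-R_n\ge t_n$ and $\sup_{j>n}L_{j,j}>L_{n,R_n}$. By Lemma~\ref{lem:rank}, this has probability at most
\[
\frac2n\sum_{h\ge\lceil t_n\rceil}e^{-h^2/(8n)}\le\frac2n\,e^{-t_n^2/(8n)}\sum_{l\ge0}e^{-l^2/(8n)}\le\frac{2(1+\sqrt{2\pi n})}{M}\le\frac{8\sqrt n}{M}.
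\]
Summing over the stages, the output differs from $A$ with probability at most $28/\sqrt M$.

Stage $2n$ costs $2n$ calls. It is reached only if $n-R_n<t_n$, which has probability at most $\lceil t_n\rceil/n$. The expected number of calls is therefore at most
\[
1+2\sum_{k=1}^{\log_2M}\Big\lceil\sqrt{8M2^{-k}k\log2}\,\Big\rceil=\cO(\sqrt M).
\]
It remains to take for $M$ the least power of two with $28/\sqrt M\le\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:race}}\label{app:race}
\begin{proof}
The variables $T_i=E_i(\ell-G_i)^{c+1}$ are independent exponentials with rates proportional to $w_i(\ell)$, so $J(\ell)$ has law $w(\ell)$. The arm $J(\ell)$ also minimizes $E_i^{1/(c+1)}(\ell-G_i)$. These functions are affine in $\ell$, so each $J^{-1}(i)$ is an interval.

Order the arms by decreasing score, breaking ties by index. Call an arm a \emph{record} if its $E_i$ is smaller than that of every earlier arm. Almost surely $J$ takes values only among the records. The call $\mathbf z=\mathbf0$ returns the first record and the maximum score. After a record $i$, the next one is returned by the call with $z_j=0$ if $E_j<E_i$ and $z_j=-\infty$ otherwise. We stop when no such $j$ exists. The expected number of records is $\sum_{k\le K}1/k\le1+\log K$.

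Let $\theta=(\ell'/\ell)^{c+1}$. Since $G_i\le0$, replacing $\ell$ by $\ell'$ multiplies each $T_i$ by a factor in $[1,\theta]$. Hence
\[
\P\big(J(\ell)=J(\ell')\big)\ge\sum_i\P\Big(\theta T_i<\min_{j\ne i}T_j\Big)=\sum_i\frac{w_i(\ell)}{w_i(\ell)+\theta(1-w_i(\ell))}\ge\frac1\theta ,
\]
and so $\P(J(\ell)\ne J(\ell'))\le(c+1)\log(\ell'/\ell)$.

Finally, put $\rho_i=\ell/(\ell-G_i)$. The best arm has $\rho_i=1$, so $\sum_i\rho_i^{c+1}\ge1$. By H\"older's inequality,
\[
\sum_i\rho_i^c\le K^{\frac1{c+1}}\Big(\sum_i\rho_i^{c+1}\Big)^{\frac c{c+1}}\le K^{\frac1{c+1}}\sum_i\rho_i^{c+1},
\qquad\text{so}\qquad
-\frac{\ell S'(\ell)}{S(\ell)}=c\,\frac{\sum_i\rho_i^{c+1}}{\sum_i\rho_i^c}\ge cK^{-\frac1{c+1}} .
\]
Integration gives $\log(\ell'/\ell)\le c^{-1}K^{1/(c+1)}\log(S(\ell)/S(\ell'))$. This proves \eqref{eq:stable}, because $(c+1)/c=1+a$ and $1/(c+1)=a/(1+a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
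\begin{proof}
The first call reveals the maximum score, so the sampler can normalize it to zero. The returned scores then give the levels of all listed points. At every stage, $h_n\le8\sqrt{n\log K}\le n/2$. The number of stages is $\cO(\log K)$ and is at most $K$.

\paragraph{Exactness.}
Let $\mathcal E$ be the event that $\Lambda>\Lambda_n^+$ for some $n$ in the schedule. By \eqref{eq:tail} with $r=n-h_n$,
\[
\P(\mathcal E)\le K\cdot2K^{-6}\le K^{-4}.
\]
Outside $\mathcal E$ we have $\Lambda_n\le\Lambda\le\Lambda_n^+$ at every stage. Any proposed arm then equals $J(\Lambda)$, by the interval property in Lemma~\ref{lem:race}. Since $J$ is independent of the copies, Theorem~\ref{thm:rep} shows that $J(\Lambda)$ has law $\bC=\bC(\bG)$. Thus arm $i$ is proposed with probability at most $C_i+K^{-4}$.

Call arm $i$ \emph{remote} if $(1-G_i)^{-c}<K^{-2}$. The largest choice probability is $\lambda^{-c}$, so $\lambda\ge1$ and $\lambda^{-c}\ge1/K$. A remote arm has $C_i<K^{-2}$ and $q_i=0$. For any other arm, the inequality $\lambda-G_i\le\lambda(1-G_i)$ gives $C_i\ge K^{-3}$, and therefore
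\[
q_i\le\frac K{K+1}\,(C_i+K^{-4})\le C_i .
\]
Also $\sum_jq_j<1$, so the last line of the algorithm is well defined. The probability of outputting $i$ is
\[
q_i+\Big(1-\sum_jq_j\Big)\frac{C_i-q_i}{1-\sum_jq_j}=C_i .
\]

\paragraph{Number of calls.}
Finding $J$ and running the first stage take $\cO(\log K)$ calls on average. The probability that an arm is proposed but not accepted is at most $1/(K+1)+K\cdot K^{-2}+\P(\mathcal E)\le3/K$. Reading all scores in this case adds at most $3$ calls on average.

Let $\pi_n=\P(J(\Lambda_n)\ne J(\Lambda_n^+))$. If stage $n$ ends without a proposal, the next step is either stage $2n$ or, after the last stage, the reading of $K\le n$ scores. The remaining cost is therefore at most $\sum_n2n\pi_n$.

If $J(\Lambda_n)\ne J(\Lambda_n^+)$, then $R_n>n-h_n$, and by the interval property $J(L_{n,n})\ne J(L_{n,n-h_n})$. These two events are independent by Lemma~\ref{lem:rank}, and the first has probability $h_n/n$. The first event alone gives
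\[
\sum_n2n\pi_n\le2\sum_nh_n=\cO(\sqrt{K\log K}).
\]
For the second event, the Gamma laws give
\[
\E\log\frac{S(L_{n,n})}{S(L_{n,n-h_n})}=\sum_{j=n-h_n}^{n-1}\frac1j\le\frac{2h_n}n .
\]
Combining this with \eqref{eq:stable},
\[
2n\pi_n\le4(1+a)K^{a/(1+a)}\,\frac{h_n^2}n\le256\,(1+a)\,K^{a/(1+a)}\log K .
\]
If $0\le\alpha<1$, then $1+a\le2$. Summing over the $\cO(\log K)$ stages completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}\label{app:probe}
\begin{proof}
Provisionally set every unprobed bit to $1$, and find the smallest index that maximizes the perturbed score. If its score is known, return it. Otherwise probe its bit. If the bit is $1$, return this arm, and if it is $0$, repeat. The provisional scores are upper bounds on the true scores, with equality at the returned arm. The answer is therefore correct, including the tie-breaking.
\end{proof}

Once its randomness is fixed, a sampler thus becomes a decision tree on $x$. Along every path, the number of ones found is at most the number of calls. If the bits are independent and fair, each probe finds a one with conditional probability $1/2$, so
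\begin{equation}\label{eq:wald}
\E[\text{number of probes}]=2\,\E[\text{number of ones found}]\le2\,\E[\text{number of calls}].
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Fix an $\epsilon$-accurate sampler and let $\delta=\max\{\epsilon,K^{-\kappa}\}$. By \eqref{eq:kappa}, $\delta\ge K^{-1/2}$ and $(\delta K)^{-a}\le\delta$. Use the instances \eqref{eq:instance} with $D=(N/2)^a\ge(K/4)^a$, and put $s=2n/N\le2$. Equation \eqref{eq:u} reads
\[
u=1-s\,(1+u^{-a}/D)^{-c}.
\]
Thus $u\ge(1-s)_+$. If $u\ge\delta$, the inequality $(1+y)^{-c}\ge1-cy$ gives $u\le1-s+2c\delta^{-a}/D\le1-s+2c4^a\delta$. In all cases,
\[
0\le u-(1-s)_+\le(1+2c4^a)\,\delta .
\]

For $0\le t<1$, let $F(t)$ be the probability that the sampler outputs arm $K$ when the bits are independent with mean $(1-t)/2$. Under this law $1-s$ has mean $t$ and variance at most $1/N$, so
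\[
t\le\E(1-s)_+\le t+\frac1{2\sqrt N}\le t+\delta .
\]
Adding the errors $\epsilon\le\delta$ and $e^{-K}\le\delta$, we obtain
\begin{equation}\label{eq:F}
|F(t)-t|\le b\delta\quad\text{for all }0\le t<1,\qquad\text{where }b=4+2c4^a .
\end{equation}
From now on let $t=10b\delta$, and suppose first that $t\le1/4$. Then $F(0)\le b\delta$ and $F(t)\ge9b\delta$.

\paragraph{Expected number of calls.}
Let $Q$ be the supremum over $\bG$ of the expected number of calls. We compare the laws of the probe transcript, together with the sampler's randomness, under the parameters $0$ and $t$. Each probe contributes $\mathrm{kl}(\frac12,\frac{1-t}2)=-\frac12\log(1-t^2)\le t^2$ to their relative entropy. The chain rule, \eqref{eq:wald} and data processing give
\[
2Qt^2\ge\mathrm{kl}\big(F(0),F(t)\big)\ge\big(\sqrt{F(t)}-\sqrt{F(0)}\big)^2\ge4b\delta ,
\]
where the middle step bounds relative entropy below by squared Hellinger distance. Hence $Q\ge1/(50b\delta)$.

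\paragraph{Fixed budget.}
Suppose that the sampler makes at most $m$ calls. Under the parameter $t$, a leaf with $k\le m$ ones and $y$ zeros is reached with probability $p(t)=2^{-k-y}(1-t)^k(1+t)^y$. Put $t'=2t+t^2$. Then $1+t'=(1+t)^2$, and $(1-t)^2\le(1+5t^2)(1-t')$ because $t\le1/4$. It follows that $p(t)^2\le(1+5t^2)^m\,p(0)\,p(t')$. We sum over the leaves that output $K$ and average over the sampler's randomness. The Cauchy--Schwarz inequality gives
\[
F(t)^2\le e^{5mt^2}F(0)F(t').
\]
By \eqref{eq:F}, $F(t')\le24b\delta$. Thus $e^{5mt^2}\ge81/24>e$, and $m\ge1/(500b^2\delta^2)$.

\paragraph{The case $t>1/4$.}
Here $1/\delta<40b$, so a constant lower bound suffices. The probability of making at least one call does not depend on $\bG$, and it bounds the total variation distance between the output laws at any two score vectors. There are score vectors whose choice probabilities are at distance arbitrarily close to one. This probability is therefore at least $1-2\epsilon\ge1/2$, and $B_\epsilon(K)\ge Q_\epsilon(K)\ge1/2$.
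\end{proof}

\subsection{Proof of Theorem \ref{thm:budget}}\label{app:budget}
\begin{proof}
Suppose the claim fails. Then there is $\beta\in(0,1/2)$ such that, for infinitely many $K$, some exact sampler makes at most $m=\lfloor(1-2\beta)N\rfloor$ calls. Limits are taken along these $K$, and constants may depend on $\alpha$ and $\beta$. Use the instances \eqref{eq:instance}, and set
\[
\bar n=(1-\beta)N,\qquad D=\bar n^{\,a},\qquad\tau=(c/D)^{1/(1+a)},\qquad W=\tau\bar n .
\]
Since $W=\Theta(N^{1/(1+a)})$, we have $\log(1/\tau)=o(W)$ and $W\log W=o(N)$.

\paragraph{Step 1: a polynomial that agrees with $u$.}
Let $x$ be uniform among the strings with exactly $n\ge m$ ones. Simulate the sampler by Lemma~\ref{lem:probe}. If it finds fewer than $m$ ones, keep probing until $m$ have been found, without changing the output. In either case the last probe is the one that finds the $m$-th one. Let $Y$ be the number of zeros found. A leaf with $y$ zeros is reached with probability
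\[
T_y(n)=\frac{(n)_m\,(N-n)_y}{(N)_{m+y}},\qquad\text{where }(z)_k=z(z-1)\cdots(z-k+1).
\]
Hence $\P(\text{output}=K,\ Y=y)=\omega_yT_y(n)$. Here $\omega_y\ge0$ is the expected number of such leaves that output $K$, and it does not depend on $n$. Put
\[
y_*=\lfloor(\beta-\beta^2/2)N\rfloor,\qquad P(z)=\sum_{y\le y_*}\omega_yT_y(z).
\]
Then $0\le P(n)\le1$ for every integer $n\in[m,N]$.

The probe outcomes are draws without replacement. If $Y>y_*$, then the first $m+y_*\le(1-\beta)N$ draws contain more than $y_*$ zeros. For $n=\bar n+\cO(W)$, the expected number of zeros among them is at most $(1-\beta)(N-n)=(\beta-\beta^2)N+o(N)$. Hoeffding's inequality for sampling without replacement \citep{hoeffding} bounds the probability of exceeding the mean by $d$ in $k$ draws by $e^{-2d^2/k}$. Thus $\P(Y>y_*)=e^{-\Omega(N)}$. Since the sampler is exact,
\begin{equation}\label{eq:agree}
|P(n)-u(n)|\le e^{-\Omega(N)}\qquad\text{for integers }n=\bar n+\cO(W).
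\end{equation}

\paragraph{Step 2: growth off the real axis.}
For $y\le y_*$, the polynomial $T_y$ has at most $N$ zeros. They are real and lie at distance at least $\beta^2N/2$ from $\bar n$. Let $z=\bar n+\cO(W)$ be complex, and let $n$ be an integer nearest to its real part. Every zero $\zeta$ satisfies
\[
\frac{|z-\zeta|^2}{|n-\zeta|^2}\le1+\cO\Big(\frac1N+\frac{W^2}{N^2}\Big).
\]
Therefore $|T_y(z)|\le T_y(n)\exp(\cO(1+W^2/N))$, uniformly in $y\le y_*$. Since $\omega_y\ge0$ and $P(n)\le1$,
\begin{equation}\label{eq:growth}
|P(z)|\le e^{o(W)}\qquad\text{for complex }z=\bar n+\cO(W).
\end{equation}

\paragraph{Step 3: a critical point.}
Substituting $u=\tau v$ in the right side of \eqref{eq:u} gives the function
\[
\nu(v)=\bar n\,(1-\tau v)\,(1+a\tau v^{-a})^c .
\]
We use principal branches. Let $v_*=a^{1/(1+a)}e^{\mathrm i\pi/(1+a)}$. Fix a bounded simply connected domain $\mathcal U$ that contains $[1,2]$ and $v_*$, and whose closure avoids $(-\infty,0]$. For large $K$ the function $\nu$ is holomorphic on $\mathcal U$, and since $ac=1$,
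\begin{equation}\label{eq:limit}
\frac{\nu(v)-\bar n}{W}\longrightarrow v^{-a}-v\qquad\text{uniformly on }\mathcal U .
\end{equation}
The derivative of the limit vanishes at $v_*$ and is not identically zero. By Hurwitz's theorem, there are points $\xi_K\to v_*$ with $\nu'(\xi_K)=0$. The function
\[
H(v)=P(\nu(v))/\tau-v
\]
therefore satisfies $H'(\xi_K)=-1$.

\paragraph{Step 4: $H$ tends to zero.}
By \eqref{eq:growth} and \eqref{eq:limit}, $|H|\le e^{o(W)}$ on $\mathcal U$. On $[1,2]$ the function $\nu$ is real and $-\nu'=\Theta(W)$. It thus takes integer values at $k=\Theta(W)$ points $v_1,\dots,v_k\in[1,2]$, which are $\Omega(1/W)$ apart. At these points $u(\nu(v_j))=\tau v_j$, so \eqref{eq:agree} gives $|H(v_j)|\le e^{-\Omega(N)}$.

Let $I$ be the polynomial of degree less than $k$ that agrees with $H$ at $v_1,\dots,v_k$. By Lagrange's formula,
\[
\sup_{\mathcal U}|I|\le e^{-\Omega(N)+\cO(W\log W)}\longrightarrow0 .
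\]
The function $H-I$ is bounded by $e^{o(W)}$ on $\mathcal U$ and vanishes at $v_1,\dots,v_k$. Map $\mathcal U$ conformally onto the unit disc and divide by the Blaschke product of these $k$ zeros. By the maximum principle, the quotient obeys the same bound. On a fixed closed disc in $\mathcal U$ centered at $v_*$, every Blaschke factor has modulus at most a constant $\theta<1$, because the $v_j$ lie in the compact set $[1,2]$. On this disc,
\[
|H-I|\le e^{o(W)}\theta^{k}\longrightarrow0 .
\]
Hence $H\to0$ uniformly near $v_*$, and Cauchy's estimate gives $H'(\xi_K)\to0$. This contradicts Step~3.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
\begin{proof}
Only the lower bound needs proof. Take $N=K$ and $G_i=gx_i$, where $g^r=4/(3K)$, and let $n=\sum_ix_i$. Call arm $i$ \emph{low} if $x_i=0$. If $n\ge3K/4$, then $\lambda\ge0$ and every low arm has probability zero. If $n\le K/2$, then $\lambda=-\theta g$, where $\theta>0$ solves
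\[
n(1+\theta)^r+(K-n)\theta^r=3K/4 .
\]
The left side increases in both $n$ and $\theta$. Hence $\theta\ge\theta_0$, where $\theta_0>0$ is defined by $(1+\theta_0)^r+\theta_0^r=3/2$. The low arms then have total probability $(K-n)(\theta g)^r\ge2\theta_0^r/3$. With independent fair bits we have $\P(n\le K/2)\ge1/2$, so an exact sampler outputs a low arm with probability at least $\theta_0^r/3$.

Suppose that a run outputs a low arm after probing at most $K/4-1$ zeros. Set every unprobed bit other than that of the output to $1$. With the same randomness the run is unchanged, but now $n\ge3K/4$, so the output is an arm of probability zero. There are finitely many inputs, so for an exact sampler such runs have probability zero. By \eqref{eq:wald}, the expected number of calls is at least $(K/4-1)\,\theta_0^r/6$.
\end{proof}

\end{document}
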